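# Lower bounds for approximating the two-level concentrator location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the metric two-level concentrator location problem (2-LCLP) is NP-hard to approximate within a factor of 1.573. The previous bound, 1.463, was inherited from single level facility location, and the new bound separates the two problems. The same construction gives 1.611 for three levels and 1.63 for five or more. We also show that Zhang's quasi-greedy algorithm, for which a ratio of 1.77 was stated, has ratio $\Omega(\log n)$ on the 2-LCLP with $n$ clients.

Both two-level lower bounds hold when all concentrators have the same opening cost and every client location has demand at least any fixed $M$. For such instances, with $M$ of order $\epsilon^{-3}$, we give a randomized $(1+2/e+\epsilon)$-approximation algorithm, where $1+2/e<1.736$.

**Key words.** Concentrator location – Two-level facility location – Hardness of approximation – Quasi-greedy approach

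## 1. Introduction

### 1.1. Problem statement

An instance of the $k$-level concentrator location problem ($k$-LCLP) has a set $\mathcal D$ of $n$ clients, facility sets $\mathcal F_1,\dots,\mathcal F_k$, and opening costs $f_i\ge0$. The distances $c$ are nonnegative and symmetric and obey the triangle inequality. Write $c(v,S)=\min_{i\in S}c_{vi}$ and $V_0=\mathcal D$. The task is to choose nonempty sets $V_t\subseteq\mathcal F_t$ minimizing
$$\sum_{t=1}^k\ \sum_{v\in V_{t-1}}c(v,V_t)+\sum_{t=1}^k\ \sum_{i\in V_t}f_i .$$
The distances paid by clients form the *connection cost*, and those paid by open facilities form the *link cost*.

For $k=1$ this is uncapacitated facility location (1-LFLP). For $k\ge2$ it differs from $k$-level facility location ($k$-LFLP), where a link is paid for once by every client that uses it. Here a link is paid for only once.

When $k=2$, we call the members of $\mathcal F_1$ *concentrators* and those of $\mathcal F_2$ *hubs*. A *site* is a group of clients at one location, and its *demand* is the number of these clients. Let $\mathcal U_M$ be the class of 2-LCLP instances in which all concentrators have the same opening cost and all sites have demand at least $M$.

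### 1.2. Previous results

Guha and Khuller [7] showed that the 1-LFLP is hard to approximate below $1.463\ldots$, the root of $\gamma=1+2e^{-\gamma}$. Li [12] obtained the ratio 1.488, and the gap has recently been closed [2, 8, 13]. For the 2-LFLP, Zhang [15] gave a quasi-greedy 1.77-approximation algorithm. Krishnaswamy and Sviridenko [11] proved hardness factors of 1.539 for the 2-LFLP and 1.61 for the $k$-LFLP with large $k$.

Less is known about concentrator location. Constant ratios for fixed $k$ were given by Kantor and Peleg [10] and by Drexl [4]. Zhang [15, Section 5.2] states that the quasi-greedy algorithm and its ratio 1.77 carry over to the 2-LCLP. The reductions in [11] concern the other objective, and we know of no hardness factor for the 2-LCLP beyond 1.463.

### 1.3. Our results and techniques

Our main result is that, unless $P=NP$, the 2-LCLP has no polynomial time approximation ratio below a constant $\gamma_2>1.573$. This holds on $\mathcal U_M$ for every fixed $M$. The constant is the second term of an increasing sequence $\gamma_k$ of hardness factors for the $k$-LCLP, whose first term is the Guha–Khuller constant.

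Following [11], we place a copy of a coverage instance inside each element of another. In our construction the copies lie at different scales, and the outer instance sets the *price* of a facility in each inner one. If an outer element is left uncovered, every concentrator in its copy needs a link three times as long. A solution may respond by opening fewer concentrators there, and we bound the best response.

We also show that the quasi-greedy algorithm has ratio $\Omega(\log n)$ on the 2-LCLP, even on $\mathcal U_M$ and even if its subproblems are solved exactly. Thus the guarantee in [15, Section 5.2] does not hold for that algorithm. The example does not affect the result of [15] for the 2-LFLP.

Finally, we recover a ratio below 1.77 on the class that contains our examples. For $M$ of order $\epsilon^{-3}$, we give a randomized $(1+2/e+\epsilon)$-approximation algorithm on $\mathcal U_M$. The main step shows that the fractional cost of the first level is nearly a sum over sites, each term depending only on that site's distance to an open hub. The algorithm uses a rounding theorem from [8]. The lower bounds do not.

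### 1.4. Organization of the paper

Section 2 gives the example for the quasi-greedy algorithm. Section 3 proves the hardness result, and Section 4 presents the algorithm for $\mathcal U_M$. Section 5 lists open questions.

## 2. A bad example for the quasi-greedy algorithm

We first recall the algorithm of [15, Sections 3 and 5.2], which builds on that of Jain, Mahdian and Saberi [9].

**Algorithm QG for the 2-LCLP**

1. A clock $\tau$ starts at zero. The budget $B_j$ of an unconnected client is $\tau$. The budget of a connected client is its distance to its concentrator.
2. For each closed hub $i$, an oracle chooses a set of concentrators. Concentrator $h$ costs $f_h+c_{hi}$, and client $j$ brings the revenue $\max\{B_j-c_{jh},0\}$ at the nearest chosen $h$. Revenue minus cost is the *offer* to $i$.
3. When the offer reaches $f_i$, hub $i$ opens. The clients with positive revenue are connected, and their concentrators open. An unconnected client is also connected when its budget reaches its distance to an open concentrator.

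The oracle's offer is at least $(1-1/e)R-F$ whenever some set has revenue $R$ and cost $F$ [15, Theorem 1]. We allow any oracle with this property, including an exact one. The clock either runs continuously or visits $0,1,1+\epsilon,(1+\epsilon)^2,\dots$, where $\epsilon\le1$.

**Theorem 1.** *For every fixed $M$, Algorithm QG has ratio $\Omega(\log n)$ on $\mathcal U_M$, even when the metric is a star.*

*Proof.* Take an integer $m\ge\max\{2,M\}$, and put $r=2^m$ and $L=mr$. The instance consists of:

- a hub of cost $16L$ at the center of the star;
- sites $g=1,\dots,m$ on separate edges of length $r$, where site $g$ has demand $w_g=8L/2^g\ge M$ and a concentrator of cost zero;
- $m$ *distant* hubs of cost $L$ each, at the end of one more edge of length $L-r$.

Opening the central hub and all concentrators costs $16L+mr=17L$.

Consider the algorithm up to time $r$. Sites are $2r$ apart, so a client brings revenue to, and can be connected to, only the concentrator at its own site. A connected client therefore has budget zero. Each opening of a distant hub connects at least one whole new site. Hence a closed distant hub exists as long as some site is unconnected.

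Let $\tau_g=2^{g-1}$, so that $w_g\tau_g=4L$. If site $g$ is unconnected at a time $\tau\ge\tau_g$, every closed distant hub is offered at least $(1-1/e)4L-L>L$. Site $g$ is thus connected no later than the first clock value that is at least $\tau_g$. This value is less than $2\tau_g\le r$.

It follows that at every moment each unconnected site has total budget $w_g\tau<8L$. The demands decrease geometrically with ratio $1/2$, so all budgets together are less than $16L$. The central hub never opens. The algorithm opens all $m$ concentrators and links each to a distant hub, at a total cost of at least $mL$.

The ratio is at least $m/17$, and $n<8m2^m$. □

*Remark 1.* The step of the analysis that fails is the third inequality in [15, Lemma 3]. It needs two clients of one optimal tree to be no farther apart than the sum of their optimal connection costs. This is true when connection costs include the links to the root, as in the 2-LFLP. In our example, clients at different sites share the central hub and have connection cost zero.

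## 3. Hardness of approximation

As in [15, Section 5.2], we count the links together with the opening costs.

**Definition 1.** An $(R_f,R_c)$-approximation algorithm for the $k$-LCLP runs in polynomial time and has the following property. If some solution has opening plus link cost $F$ and connection cost $C$, then the algorithm returns a solution of cost at most $R_fF+R_cC$.

We use the following form of Feige's theorem [6], due to Ezra, Feldman and Schlesinger.

**Lemma 1** ([5, Proposition 3.2]). *Fix $B>1$ and $0<\epsilon<1/e$. Given an integer $\kappa$, a universe $U$, and a family $\mathcal S$ of subsets of size $|U|/\kappa$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\kappa$ sets cover $U$.*
- *No: for every $\beta\le B$, any $\beta\kappa$ sets leave at least a fraction $e^{-\beta}-\epsilon$ of $U$ uncovered.*

We take $B=\ln(1/\epsilon)$. The No condition then holds for all $\beta\ge0$.

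### 3.1. The constants

Let $\theta=\frac32\ln3=1.6479\ldots$. For $\gamma\ge1$, define $a_s=a_s(\gamma)$ by
$$a_0=1,\qquad a_{s+1}=1+2a_s\exp\Big(-\theta-\frac{\gamma-\theta}{a_s}\Big).\tag{1}$$
In particular $a_1=1+2e^{-\gamma}$.

The right-hand side of (1) decreases in $\gamma$. It increases in $a_s\ge1$, because $\gamma-\theta>-1$. Hence, for $k\ge1$, the number $a_k(\gamma)>1$ decreases in $\gamma$ and increases in $k$. So the equation $a_k(\gamma)=\gamma$ has a unique root $\gamma_k>1$, and $\gamma_1<\gamma_2<\cdots$.

Evaluating (1) gives the following truncated values.

| $\gamma$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|---|
| 1.573 | 1.4148 | 1.5741 | | | |
| 1.611 | 1.3993 | 1.5530 | 1.6121 | | |
| 1.630 | 1.3918 | 1.5426 | 1.6007 | 1.6230 | 1.6316 |

Thus $\gamma_2>1.573$, $\gamma_3>1.611$ and $\gamma_5>1.63$.

Now fix $k$ and $\gamma\ge1$. Put $A_0=1$ and $\Delta_0=2$. For $t=1,\dots,k$, put
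$$\begin{aligned}
b_t&=\theta+\frac{\gamma-\theta}{a_{k-t}}, &\omega_t&=\Delta_{t-1}e^{-b_t},\\
A_t&=A_{t-1}+\omega_t(1+b_t),\qquad &\Delta_t&=2\omega_t(1+b_t-\theta).
\end{aligned}\tag{2}$$
Since $b_t-\theta>-1$, all $\omega_t$ and $\Delta_t$ are positive.

Per client, $\omega_t$ will be the cost of level $t$ in the Yes case. In the No case, $A_t$ will bound the cost of the first $t$ levels, and $A_t+\Delta_t$ will bound it when the price of level $t$ is tripled.

**Lemma 2.** $A_k=a_k(\gamma)+\gamma\sum_{t=1}^k\omega_t$.

*Proof.* Let
$$E_t=A_t-\gamma\sum_{s=1}^t\omega_s+\tfrac12(a_{k-t}-1)\Delta_t .$$
Fix $t\ge1$ and write $a=a_{k-t}$. By (1) and (2),
$$\tfrac12(a_{k-t+1}-1)\Delta_{t-1}=ae^{-b_t}\Delta_{t-1}=a\omega_t .$$
Therefore
$$\frac{E_t-E_{t-1}}{\omega_t}=1+b_t-\gamma+(a-1)(1+b_t-\theta)-a=a(b_t-\theta)+\theta-\gamma=0 .$$
The lemma follows from $E_0=a_k$ and $E_k=A_k-\gamma\sum_t\omega_t$. □

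### 3.2. The construction

Fix an integer $M\ge1$ and rational numbers $\omega'_t\in[\omega_t,(1+\epsilon)\omega_t]$. Take an instance from Lemma 1 and let $N=|U|$. Define the scales
$$d_1=1,\qquad d_{t+1}=\omega'_tMN^t/\kappa\quad(1\le t\le k).$$
Replacing each element of $U$ by a constant number of copies preserves both cases of Lemma 1. It also makes $N/\kappa$ and $N$ larger than any prescribed constant. We may therefore assume that $d_{t+1}\ge2d_t$ for all $t$.

A *block of height* $0$ is a site of demand $M$. A block $X$ of height $t\ge1$ consists of a block $X_u$ of height $t-1$ for each $u\in U$, and a level $t$ facility $i_S$ for each $S\in\mathcal S$. Distances inside each $X_u$ are kept. The remaining distances are:

- $d_t$ between $i_S$ and every point of $X_u$, if $u\in S$;
- $3d_t$ between $i_S$ and every point of $X_u$, if $u\notin S$;
- $2d_t$ between two different facilities $i_S$, and between points of two different blocks $X_u$.

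These distances form a metric. If each $X_u$ is contracted to a point, then distances are $2d_t$ within each side of a bipartition and $d_t$ or $3d_t$ across it, so the triangle inequality holds. Two points of the same $X_u$ are equally far from any outside point, and at least $d_t$ from it. Their own distance is zero if $t=1$, and at most $3d_{t-1}\le2d_t$ otherwise.

The instance is one block of height $k$. Its level $k$ facilities cost $d_{k+1}$, and all other facilities cost zero. It has $n=MN^k$ clients and polynomial size.

**Lemma 3.** *In the Yes case, some solution has connection cost $n$ and opening plus link cost at most $(1+\epsilon)n\sum_t\omega_t$.*

*Proof.* In every block of positive height, open the $\kappa$ facilities of a cover. Each client pays $d_1=1$. Level $t$ has $\kappa N^{k-t}$ open facilities. Each pays $d_{t+1}$, as a link if $t<k$ and as an opening cost if $t=k$. Their total is $\omega'_tn$. □

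**Lemma 4.** *In the No case, every solution costs at least $n(A_k-\epsilon_k)$, where $\epsilon_t=\epsilon\sum_{s<t}\Delta_s$.*

*Proof.* Fix a solution $V_1,\dots,V_k$. For a block $X$ of height $t$ and $p\in\{1,3\}$, define
$$\Phi_p(X)=\frac1{MN^t}\Big(\sum_{s<t}\ \sum_{v\in V_s\cap X}c(v,V_{s+1})+p\,d_{t+1}|V_t\cap X|\Big).$$
For the whole instance, $n\Phi_1$ is the cost of the solution. We prove by induction on $t$ that
$$\Phi_1(X)\ge A_t-\epsilon_t,\qquad \Phi_3(X)\ge A_t+\Delta_t-\epsilon_t.\tag{3}$$
For $t=0$ we have $\Phi_p(X)=p$, so (3) holds.

Let $t\ge1$, and suppose that $\beta\kappa$ level $t$ facilities of $X$ are open, where $\beta=0$ is allowed. Put $p_u=1$ if their sets cover $u$, and $p_u=3$ otherwise.

A level $t$ facility outside $X$ lies in another block of height $t$. Its distance from $X$ is therefore at least $2d_{t+1}>3d_t$. Hence every point of $X_u$ is at distance at least $p_ud_t$ from $V_t$. The induction hypothesis and the No condition give
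$$\Phi_p(X)\ \ge\ p\omega_t\beta+\frac1N\sum_{u\in U}\Phi_{p_u}(X_u)\ \ge\ p\omega_t\beta+A_{t-1}+\Delta_{t-1}e^{-\beta}-\epsilon_t .$$
By (2) and the inequality $e^x\ge1+x$,
$$\Delta_{t-1}e^{-\beta}=p\omega_t\,e^{\,b_t-\ln p-\beta}\ge p\omega_t(1+b_t-\ln p-\beta).$$
The terms in $\beta$ cancel, and we obtain
$$\Phi_p(X)\ge A_{t-1}+p\omega_t(1+b_t-\ln p)-\epsilon_t .$$
For $p=1$ this is $A_t-\epsilon_t$. For $p=3$ it is $A_t+\Delta_t-\epsilon_t$, because $3\ln3=2\theta$. □

**Theorem 2.** *Fix integers $k,M\ge1$ and reals $\gamma\ge1$, $\delta>0$. Unless $P=NP$, the $k$-LCLP has no $(\gamma,a_k(\gamma)-\delta)$-approximation algorithm, and no polynomial time algorithm with ratio $\gamma_k-\delta$. This holds even if every site has demand $M$ and only level $k$ has nonzero opening costs. In particular, the 2-LCLP is NP-hard to approximate within $1.573$ on $\mathcal U_M$.*

*Proof.* Let $W=\sum_t\omega_t$. In the Yes case, by Lemma 3, a $(\gamma,a_k-\delta)$-approximation algorithm returns a solution of cost at most
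$$n\big(a_k-\delta+(1+\epsilon)\gamma W\big).$$
In the No case, by Lemmas 2 and 4, every solution costs at least
$$n\big(a_k+\gamma W-\epsilon_k\big).$$
The numbers $W$ and $\Delta_s$ do not depend on $\epsilon$. For small $\epsilon$, the algorithm therefore distinguishes the two cases.

An algorithm with ratio $\gamma_k-\delta$ is a $(\gamma_k,a_k(\gamma_k)-\delta)$-approximation algorithm, so it is excluded as well. □

## 4. An algorithm for large demands and uniform concentrator costs

Put $b=1+2/e$. We use the following rounding theorem, which builds on [2, 13].

**Lemma 5** ([8, Theorem 4.1]). *Given a rational feasible solution of the standard LP for the metric 1-LFLP, with opening cost $F$ and connection cost $C$, one can find in polynomial time an integral solution of cost at most $F+bC$.*

Consider an instance in $\mathcal U_M$. From now on $j$ denotes a site and $w_j\ge M$ its demand. Let $\mathcal X$ be the set of sites and concentrators, and let $f$ be the common concentrator cost.

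We may assume that $f>0$. Indeed, the case $OPT=0$ is solved directly. Otherwise, raising $f$ by $\epsilon/n$ times the least positive input number changes the optimum by a factor of at most $1+\epsilon$.

### 4.1. The first level is almost separable

A *price function* is a positive function $p$ on $\mathcal X$ with $|p(v)-p(v')|\le c_{vv'}$. A nonempty set $I$ of hubs gives the price function $p_I(v)=f+c(v,I)$.

A *star* $(h,S)$ consists of a concentrator and a set of sites. For any positive function $p$, its cost is $p(h)+\sum_{j\in S}w_jc_{jh}$. Let $G(p)$ be the least cost of a fractional cover of the sites by stars. This is the value of the standard 1-LFLP relaxation with opening costs $p$, and it is nondecreasing in $p$. The dual maximizes $\sum_j\alpha_j$ over $\alpha\ge0$, subject to $\sum_{j\in S}\alpha_j$ being at most the cost of $(h,S)$ for every star.

**Lemma 6.** *For every $0<\epsilon<1$ there is $M=O(\epsilon^{-3})$ with the following property. Every instance in $\mathcal U_M$ has polynomial time computable functions $g_j$ such that, for all price functions $p$,*
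$$(1-\epsilon)G(p)\le\sum_jg_j(p(j))\le(1+\epsilon)G(p).$$

*Proof.* Let $K$ be a large integer, and put
$$\lambda=1+K^{-2},\qquad \eta=\frac1{24K^2},\qquad M=25K^3,\qquad \ell(x)=\lfloor\log_\lambda x\rfloor .$$
Then $\lambda^{K+2}=1+O(1/K)$, and
$$|x'-x|\le12\eta x\quad\text{implies}\quad|\ell(x')-\ell(x)|\le1.\tag{4}$$

*Definition of $g_j$.* Let $m_j=c(j,\mathcal F_1)$. For an integer $a$, call $j$ *local at $a$* if $m_j\le\eta\lambda^a$. Solve the covering LP for the local sites at the constant price $\lambda^a$, and let $z^a$ and $\alpha^a$ be optimal primal and dual solutions. For every other site put $\alpha^a_j=w_jm_j$. Then every star satisfies
$$\sum_{j\in S}\alpha^a_j\le\lambda^a+\sum_{j\in S}w_jc_{jh},\tag{5}$$
with equality for the stars used by $z^a$.

Let $(h,S)$ be used by $z^a$, and let $j\in S$. Applying (5) to $(h,S\setminus\{j\})$ gives $w_jc_{jh}\le\alpha_j^a$. Applying it to $j$ and its nearest concentrator gives $\alpha_j^a\le\lambda^a+w_jm_j$. Hence
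$$c_{jh}\le m_j+\lambda^a/M\le2\eta\lambda^a.\tag{6}$$

Define
$$g_j(x)=\frac1K\sum_{r=1}^K\alpha_j^{\ell(x)+r}.$$
Fix a price function $p$. For an interval $J\subseteq\{0,\dots,K+1\}$, put $\Gamma_J=\sum_j\sum_{r\in J}\alpha_j^{\ell(p(j))+r}$.

*The upper bound.* We claim that
$$\Gamma_J\le(|J|+2)\big(1+O(1/K)\big)G(p).\tag{7}$$
Consider any star $(h,S)$, and let $S'=\{j\in S:c_{jh}\le\eta p(j)\}$.

By (4), the superscripts $a$ that occur in $\Gamma_J$ for sites of $S'$ take at most $|J|+2$ values. Each has $\lambda^a\le\lambda^{K+2}p(h)$. By (5), the sites of $S'$ contribute at most
$$(|J|+2)\Big(\lambda^{K+2}p(h)+\sum_{j\in S'}w_jc_{jh}\Big).$$
A site $j\in S\setminus S'$ has $p(j)<c_{jh}/\eta\le w_jc_{jh}/K$. By (5), each of its $|J|$ terms is at most
$$\lambda^{K+1}p(j)+w_jc_{jh}\le\big(1+O(1/K)\big)w_jc_{jh}.$$
So the sites of any star contribute at most $(|J|+2)(1+O(1/K))$ times its cost. Weak duality proves (7). Taking $J=\{1,\dots,K\}$ gives $\sum_jg_j(p(j))\le(1+O(1/K))G(p)$.

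*The lower bound.* Call $j$ *active at $a$* if $1\le a-\ell(p(j))\le K$. In that case $p(j)<\lambda^a\le3p(j)$. For every $a$, take two kinds of stars:

- every star of $z^a$ that contains an active site, with its weight divided by $K$;
- for every active site that is not local, the star formed by that site and its nearest concentrator, with weight $1/K$.

Each site is active at exactly $K$ values of $a$, so these stars form a fractional cover.

Let $(h,S)$ be a star of the first kind, with active site $j$. By (6), $p(h)\le(1+2\eta)\lambda^a$. Since (5) is tight, the star costs at most $(1+1/K)\sum_{j'\in S}\alpha^a_{j'}$. Moreover, every $j'\in S$ has $c_{jj'}\le4\eta\lambda^a\le12\eta p(j)$. By (4), this gives $0\le a-\ell(p(j'))\le K+1$.

A star of the second kind costs at most
$$\lambda^a+m_j+w_jm_j\le(1/\eta+1+w_j)m_j\le(1+1/K)\alpha_j^a .$$

By complementary slackness, $z^a$ covers each local site with $\alpha_j^a>0$ exactly once. Summing the costs therefore gives $G(p)\le(1+1/K)\,\Gamma_{\{0,\dots,K+1\}}/K$. Applying (7) to $J=\{0\}$ and $J=\{K+1\}$, we get
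$$G(p)\le(1+1/K)\sum_jg_j(p(j))+O(1/K)\,G(p).$$
Choosing $K$ of order $1/\epsilon$ completes the proof. □

Thus the expected value of $G$ at a random price function depends, up to a small error, only on the distribution of the price at each single point. Write $\rho=(1+\epsilon)/(1-\epsilon)$.

**Lemma 7.** *Let $p$ be a random price function with finitely many outcomes. For $0<u\le1$, let $Q_u(v)$ be the least $x$ with $\Pr[p(v)\le x]\ge u$. Then*
$$\mathrm E[G(p)]\le\rho\int_0^1G(Q_u)\,du .$$

*Proof.* Since $p(v')\le p(v)+c_{vv'}$ always holds, each $Q_u$ is a price function. Also $\mathrm E[g_j(p(j))]=\int_0^1g_j(Q_u(j))\,du$. Sum over $j$ and apply Lemma 6 on both sides. □

### 4.2. Choosing the hubs

Let $T=\{f+c_{vi}:v\in\mathcal X,\ i\in\mathcal F_2\}$. Our LP has a variable $y_i\ge0$ for each hub and a probability distribution $\pi_v$ on $T$ for each $v\in\mathcal X$. Write $\Pi_v(x)=\sum_{x'\le x}\pi_v(x')$.
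$$\begin{aligned}
\text{Min}\quad&\sum_{i\in\mathcal F_2}f_iy_i+\sum_j\sum_{x\in T}\pi_j(x)g_j(x)\\
\text{s.t.}\quad&\Pi_v(x)\le\sum_{i:\,f+c_{vi}\le x}y_i&&\text{for all }v\in\mathcal X,\ x\in T,\\
&\Pi_v(x)\le\Pi_{v'}(x+c_{vv'})&&\text{for all }v,v'\in\mathcal X,\ x\in T.
\end{aligned}\tag{8}$$

Take an optimal solution. Put $Y=\sum_if_iy_i$ and, for $0<s\le1$,
$$P_s(v)=\min\{x\in T:\Pi_v(x)\ge s\}.$$
By the second constraint, $P_s$ is a price function. It is nondecreasing in $s$. By the first constraint, the hubs within distance $P_s(v)-f$ of $v$ have total $y$-value at least $s$.

An optimal hub set $I^*$ gives a feasible solution of (8), with $\pi_v$ concentrated at $p_{I^*}(v)$. Applying Lemma 6 to $p_{I^*}$ and to each $P_s$ yields
$$Y+\int_0^1G(P_s)\,ds\le\rho\cdot OPT.\tag{9}$$

We round $y$ by the standard clustering method [1, 3], with a random scaling factor as in [12, 14].

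**Algorithm PRICE**

*Step 1.* Solve (8). Choose $\mu=3/2$ with probability $0.548$ and $\mu=2$ with probability $0.452$.

*Step 2.* Let $R_v=P_{1/\mu}(v)-f$, and let $N_v$ be the set of hubs within distance $R_v$ of $v$. Scan $\mathcal X$ by increasing $R_v$, and select $N_v$ if it is disjoint from the sets selected earlier. In each selected set, choose numbers $0\le y'_i\le\mu y_i$ with sum 1, and open one hub with these probabilities. Put $y'_i=0$ for all other hubs. In addition, open every hub $i$ with probability $\min\{1,\mu y_i-y'_i\}$. All these choices are independent. Let $I$ be the set of open hubs.

*Step 3.* For the 1-LFLP with opening costs $p_I$, find a fractional solution minimizing $F+bC$. Round it by Lemma 5 and open the resulting concentrators.

**Theorem 3.** *For every fixed $0<\delta<1$ there is $M=O(\delta^{-3})$ such that, on $\mathcal U_M$, Algorithm PRICE runs in polynomial time and has expected cost at most $(1+2/e+\delta)\,OPT$.*

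*Proof.* All LPs solved have polynomial size. Let $H(p)=b\,G(p/b)$, which is the least value of $F+bC$ at prices $p$. The output costs at most $\sum_{i\in I}f_i+H(p_I)$. The first term has expectation at most $\mathrm E[\mu]\,Y=1.726\,Y\le bY$.

Fix $\mu$. By independence and $1-x\le e^{-x}$, a set of hubs of total $y$-value at least $s$ misses $I$ with probability at most $e^{-\mu s}$. Thus
$$\Pr[p_I(v)\le P_s(v)]\ge1-e^{-\mu s}.$$
Every $N_v$ meets a selected set $N_{v'}$ with $R_{v'}\le R_v$. Hence we always have $p_I(v)\le f+3R_v\le3P_{1/\mu}(v)$.

So the quantiles of $p_I$ satisfy $Q_{1-e^{-\mu s}}\le P_s$ for $0<s\le1$, and $Q_u\le3P_{1/\mu}$ for every $u$. Lemma 7, applied to $p_I/b$, gives
$$\mathrm E[H(p_I)\mid\mu]\le\rho\Big(\int_0^1\mu e^{-\mu s}H(P_s)\,ds+e^{-\mu}H(3P_{1/\mu})\Big).\tag{10}$$

We now average over $\mu$. Let $\varphi(s)=\mathrm E[\mu e^{-\mu s}]$, and define
$$\nu(s)=\begin{cases}0,&0<s\le1/2,\\ 6\cdot0.452\,e^{-2},&1/2<s\le2/3,\\ 3\cdot0.548\,e^{-3/2},&2/3<s\le1.\end{cases}$$
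Then $\nu<0.3671<1/e$. Since $H(3P_s)$ is nondecreasing in $s$,
$$\mathrm E\big[e^{-\mu}H(3P_{1/\mu})\big]\le\int_0^1\nu(s)H(3P_s)\,ds .$$

The function $\varphi+\nu$ is a probability density on $(0,1]$. Its tail $\int_u^1(\varphi+\nu)$ is convex on each of the three intervals above. At $u=0,\frac12,\frac23,1$ the tail is at most $1,\ 0.43,\ 0.26,\ 0$, respectively. It is therefore at most $1-u$ everywhere. Since $H(P_s)$ is nondecreasing,
$$\int_0^1(\varphi+\nu)H(P_s)\,ds\le\int_0^1H(P_s)\,ds .$$
Combining these bounds with (10), we obtain
$$\mathrm E[H(p_I)]\le\rho\int_0^1\Big((1-\nu(s))H(P_s)+\nu(s)H(3P_s)\Big)ds .$$

Write $G(P_s)=F_s+C_s$ for the opening and connection costs of an optimal fractional solution. Then $H(P_s)\le F_s+bC_s$ and $H(3P_s)\le3F_s+bC_s$. The integrand is thus at most
$$(1+2\nu(s))F_s+bC_s\le b\,G(P_s).$$
By (9), the expected total cost is at most $\rho^2b\cdot OPT$. Choosing $\epsilon$ of order $\delta$ proves the theorem. □

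## 5. Concluding Remarks

For large demands and uniform concentrator costs, the figure 1.77 can be lowered to 1.736 by a randomized algorithm, while reaching 1.573 is NP-hard. We have not closed this gap. In the hard instances, the best response to a tripled price opens only about half as many concentrators as the optimum does. A matching algorithm would probably need a rounding method for the 1-LFLP that can go below the fractional opening cost whenever the metric allows it.

For arbitrary demands and opening costs, Theorem 1 reopens the question of whether the ratio 1.77 can be attained. Our proof of Lemma 6 uses both restrictions of $\mathcal U_M$. It would be interesting to know whether dropping either of them permits a hardness factor above $\gamma_2$.
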